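# Causal Inference for Functional Connectivity without Estimating the Motion Artifact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional connectivity is usually computed after each subject's scan has been regressed on head motion, and existing guarantees for causal inference require this regression to converge quickly. We ask whether the artifact has to be estimated at all. We weight pairs of frames at two consecutive lags to have the same motion distribution, so that the artifact cancels from the difference of the two lagged covariances. The resulting estimator of this lag contrast is multiply robust within the subject: its bias is bounded by the product of two regression errors and the error of a motion forecast. When head position is a random walk with unknown step density, no working model is needed. For an arbitrary measurable artifact of size $\delta$, in any dimension, the minimax rate for the natural direct effect on a lag contrast is
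$$n^{-1/2}+\delta^2(\log R/T)^{k/2}.$$
Here $n$ is the number of subjects, $T$ is the scan length, and $k$ is the excess of the lag over the memory of the artifact. The frequency cutoff $R$ of the step density is at least a fixed power of $nT$. If the neural signal is a sampled continuous-time linear system, lag contrasts determine ordinary Fisher z connectivity. Root-$n$ inference then needs only $\sqrt n/T\to0$, the usual condition for a known artifact.

## 1 Introduction

Many biomedical outcomes are computed from a long recording, which is cleaned of artifacts and reduced to a few numbers per subject. Qiu et al. (2023), Du et al. (2025) and Song et al. (2026) developed causal inference for such derived outcomes. Wang, Nabi and Risk (2026) brought the cleaning step into the theory. In their framework each subject's recording is regressed on nuisance measurements, and the outcome is a function of the residual covariance. With $n$ subjects, they require the regression error $\delta$ to satisfy $\sqrt n\,\delta^2\to0$. Their estimator is multiply robust between subjects but not within them, and they leave a multiply robust derived outcome to future work.

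The application behind both papers is resting-state functional magnetic resonance imaging (fMRI), where the nuisance is head motion and the outcome is functional connectivity (FC). The rate condition is demanding there. Six alignment parameters and their first differences give twelve regressors. A twice differentiable artifact can then be fitted from $T$ frames at rate $T^{-1/8}$, so the condition asks for $T\gg n^2$. Head position also drifts. Kernel regression on a drifting regressor relies on recurrence (Karlsen et al. 2007), which fails for random walks in three or more dimensions. Adjusting for a motion summary between subjects (Ran et al. 2024) balances the leftover artifact but does not remove it. This leads to our question: *must the artifact be learned in order to be removed?*

Known results suggest that it must. With independent observations, a residual variance can be estimated at rate $T^{-1/2}$ only if the regression function has smoothness at least a quarter of the dimension (Robins et al. 2008; Aronow and Lopatto 2026; see also Dobriban et al. 2026). Without smoothness, an error of order $\delta^2$ is unavoidable (Balakrishnan et al. 2023). Difference-based estimators of an error autocovariance avoid fitting the regression, but need a smooth or piecewise constant trend in one variable (Hall and Van Keilegom 2003; Tecuapetla-Gómez and Munk 2017). The lower bounds just cited concern serially independent errors, whereas the neural signal is serially dependent.

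We show that this dependence changes the answer. First, we construct a derived outcome that is exactly unbiased if the artifact is fitted correctly in either of two regions, or if the motion is forecast correctly. Second, for random-walk motion we dispense with both fits and find the minimax rate at every lag. Two frames beyond the memory of the artifact, a single scan gives the parametric rate, in every dimension and with no smoothness of the artifact. Third, we carry these bounds over to inference on Fisher z connectivity. We know of no earlier result of these kinds.

Several ingredients are borrowed. Design-based weights can replace an arbitrarily rough regression (Robins and Ritov 1997), and the weights in Section 3 are the matching weights of Li and Greene (2013), with lag in the role of treatment. The closest idea in neuroimaging is that of Benjamini and Yu (2013), who separate a response to repeated stimuli from autocorrelated noise by permuting the design. Convolutions of a density are known to be easier to estimate than the density itself (Frees 1994; Chesneau et al. 2013). Our lower bound hides a process in the fine digits of the regressor, as Shah and Peters (2020) do for conditional independence. We make this quantitative with a second-moment argument in the spirit of soft covering (Wyner 1975).

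Section 2 gives the model and identifies FC from lagged covariances. Section 3 introduces the multiply robust estimator. Section 4 treats a drifting head and contains the main result. Section 5 covers inter-subject inference, and Section 6 discusses limitations. All proofs are in Web Supplement Section A.

## 2 Causal Inference with Unlearned Artifacts

We write $\mathbb P_n$ for the average over subjects and $\|\cdot\|_j$ for the $L^j$ norm of a random variable. The numbers of regions, motion coordinates and lags are fixed. Constants $C$ and $T_0$ depend only on these, on a bound $B\ge1$, and on the function $G$ introduced below. We assume $T\ge T_0$ throughout.

### 2.1 The Hierarchical Model with a Serially Dependent Signal

Subjects are independent and identically distributed. Each has a treatment $A\in\{0,1\}$, confounders $W$, and a motion trait $M$ that acts as mediator. Let $U$ collect these together with all latent subject-level quantities. The scan consists of responses $X_t\in\mathbb R^V$ and motion measurements $H_t$ with
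$$X_t=S_t+f(H_t)+e_t,\qquad t=1,\dots,T. \tag{1}$$
Here $S$ is the neural signal, $f$ is the artifact and $e$ is measurement noise. The function $f$ and the laws of $S$, $H$ and $e$ may all depend on $U$.

We allow a preliminary fit $\hat f$ that is fixed given $U$, for instance one obtained from a separate run. Put $u=f-\hat f$ and $\tilde X_t=X_t-\hat f(H_t)$. The choice $\hat f=0$ is permitted.

**Definition 1.** (Outcomes). Let $\Gamma(j)=\mathbb E(S_{t+j}S_t^\top\mid U)$. The FC of regions $v\ne v'$ is
$$Y_{FC}=\operatorname{atanh}\big\{\Gamma_{vv'}(0)/\sqrt{\Gamma_{vv}(0)\Gamma_{v'v'}(0)}\big\}.$$
The *lag contrast* at lag $\ell$ is $D_\ell=\Gamma(\ell)-\Gamma(\ell+1)$.

When $e=0$, $Y_{FC}$ is the residual connectivity studied by Wang et al. (2026).

### 2.2 Assumptions and Identification

Let $Y$ be $Y_{FC}$ or an entry of $D_\ell$. We adopt the usual consistency, positivity, ignorability and cross-world conditions of mediation analysis (Tchetgen Tchetgen and Shpitser 2012). They identify $\psi(a,a')=\mathbb E\,Y(a,M(a'))$ as
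$$\psi(a,a')=\mathbb E(\omega_{aa'}Y),\qquad \omega_{aa'}=\frac{\mathbb I(A=a)\,\mathbb P(A=a'\mid M,W)}{\mathbb P(A=a\mid M,W)\,\mathbb P(A=a'\mid W)},$$
where $\mathbb E\,\omega_{aa'}=1$. Our target is the natural direct effect $\tau=\psi(1,0)-\psi(0,0)$.

**Assumption 1.** (Intra-subject model). Given $U$, the following hold for all $v,v'$.

(i) $S$ is stationary, centered and independent of $H$.

(ii) $\sum_{t\in\mathbb Z}|\Gamma_{vv'}(t)|\le B$, and $\sum_{t\in\mathbb Z}|\operatorname{Cov}(S_{j,v}S_{0,v'},\,S_{t+j,v}S_{t,v'})|\le B$ for each lag $j$ used.

(iii) Given $(S,H)$, the $e_t$ are independent and centered, with second moments at most $B$.

(iv) $u$ is measurable, and $\delta_v:=\sup|u_v|\le\delta\le1$.

Nothing else is assumed about $f$. The covariance of $e_t$ may depend on the motion in any way.

Serially independent signal can be imitated by an artifact, and Theorem 3 shows that Assumption 1 alone does not allow $Y_{FC}$ to be estimated with error below $\delta^2$. For this outcome, and only for this one, we add a condition on the signal.

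**Assumption 2.** (Recovery from lags). For some $1\le\ell\le\bar\ell$, every subject satisfies $Y_{FC}=G(D_\ell,\dots,D_{\bar\ell})$. The function $G$ is known and has bounded derivatives of orders zero to two.

**Example 1.** (Autoregression). If $S$ is a stable first-order vector autoregression with invertible coefficient matrix $\Phi$ and $\Gamma(0)$ positive definite, then $\Phi=D_{\ell+1}D_\ell^{-1}$ and $\Gamma(0)=\{\Phi^\ell(I-\Phi)\}^{-1}D_\ell$.

The realization method of Ho and Kalman (1966) extends this example.

**Lemma 1.** (Identification). Suppose that $\Gamma(j)=\mathsf C\Phi^j\mathsf K$ for all $j\ge0$. Let $(\mathsf C,\Phi,\mathsf K)$ range over a known compact set of observable and controllable triples of order $d_0$, on which $\Phi$ and $I-\Phi$ are invertible and $\Gamma(0)$ is positive definite. Then Assumption 2 holds for every $\ell\ge1$, with $\bar\ell=\ell+2d_0-1$.

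Section A.1 contains the proof. For a sampled stable continuous-time linear system, $\Phi$ is a matrix exponential and both invertibility conditions are automatic. This covers the Ornstein–Uhlenbeck model of fMRI (Gilson et al. 2016), with or without a finite-dimensional linear hemodynamic filter.

## 3 Multiply Robust Estimation within Subjects

In this section and Section 4.1 we consider one subject, and all expectations are conditional on $U$. Fix $\ell\ge1$ and regions $v,v'$, possibly equal, and write $D=D_{\ell,vv'}$.

Let $N=\lfloor T/4\rfloor$, $I_1=\{1,\dots,N\}$ and $I_2=\{N+\ell+1,\dots,2N+\ell\}$. For $j\in\{\ell,\ell+1\}$ put $P_{t,j}=\tilde X_{t+j,v}\tilde X_{t,v'}$, and let $\bar P_j$ be its mean over $t\in I_1$. Given weights $w_{t,j}$ computed from the motion trace, define
$$\hat\Gamma_j=\bar P_j+\frac1N\sum_{t\in I_2}w_{t,j}(P_{t,j}-\bar P_j),\qquad \hat D=\hat\Gamma_\ell-\hat\Gamma_{\ell+1}. \tag{2}$$

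The signal contributes to a lagged product through the lag, and the artifact contributes through the two motion values. If the weights give $H_{t+\ell}$ and $H_{t+\ell+1}$ the same distribution given the past, the artifact contributes equally to both terms of $\hat D$ and cancels.

Let $\pi_{t,j}$ be the conditional density of $H_{t+j}$ given $H_1,\dots,H_t$. Let $\hat\pi_{t,j}$ be any forecast density computed from $H_1,\dots,H_t$. With $\underline\pi_t=\min(\hat\pi_{t,\ell},\hat\pi_{t,\ell+1})$ and the convention $0/0=0$, set
$$w_{t,j}=\frac{\underline\pi_t(H_{t+j})}{\hat\pi_{t,j}(H_{t+j})\int\underline\pi_t},\qquad \varepsilon=\max_{t\in I_2,\,j}\Big\|\int|\hat\pi_{t,j}-\pi_{t,j}|\Big\|_2. \tag{3}$$

**Theorem 1.** (Intra-subject multiple robustness). Suppose Assumption 1 holds and $\int\underline\pi_t\ge1/B$. With the weights (3),
$$|\mathbb E\hat D-D|\le4B\,\delta_v\delta_{v'}\varepsilon,\qquad \|\hat D-D\|_2\le CT^{-1/2}+4B\,\delta_v\delta_{v'}\varepsilon.$$
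In particular, $\hat D$ is exactly unbiased if $\hat f_v=f_v$, or if $\hat f_{v'}=f_{v'}$, or if the motion forecasts are correct.

The proof is in Section A.3. The motion need not be stationary, mixing or Markov. Overlap is required only between forecasts for consecutive horizons, which is why persistent motion is allowed.

## 4 Estimation under Head Drift

A nonparametric forecast in many dimensions has a slowly decreasing error $\varepsilon$, so Theorem 1 might seem only to relocate the difficulty. We now show that it disappears for a drifting head.

Let $L_t\in\mathbb R^d$ be the head position and let $H_t=(L_t,\dots,L_{t-r})$. The memory $r=1$ allows any function of the position and its first difference. We call $k=\ell-r$ the *gap*.

**Assumption 3.** (Drift). Given $U$, the steps $Z_t=L_t-L_{t-1}$ are independent of each other and of the initial position, with a common unknown density $p$. Let $q=p\,\mathbb I_{[-1,1]^d}$, let $q_j$ be its $j$-fold convolution, and let $\phi(\xi)=\int e^{i\xi\cdot z}q(z)\,dz$. We require:

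(i) $p(z)\le B(1+|z|)^{-d-1}$;

(ii) $c:=\int q_kq_{k+1}\ge1/B$ for each gap $k\ge1$ used;

(iii) $|\phi(\xi)|\le T^{-1/2}$ whenever $|\xi|_\infty>R$, for a known $R$ with $2\le R\le e^T$.

The unit cube plays the role of a scrubbing threshold. Condition (i) allows Cauchy tails, and (ii) holds if $p$ is bounded below near zero. If $p$ is Hölder continuous of any order $s\in(0,1]$ on the cube, then $|\phi(\xi)|\lesssim|\xi|^{-s}$. In that case (iii) holds with $\log R=O(\log T)$.

### 4.1 Weights from the Motion Trace

Let $k\ge1$. The motion windows of frames $t$ and $t+\ell$ are separated by the displacement $L_{t+k}-L_t$. After large steps are discarded, this displacement has density $q_k$ at lag $\ell$ and $q_{k+1}$ at lag $\ell+1$. Weighting each by the other density, divided by $c$, gives both the density $q_kq_{k+1}/c$.

To estimate these weights, let $\mathbb B=[-k-2,k+2]^d$ and $\Xi=\frac{\pi}{k+2}\mathbb Z^d$. Split the last $N$ steps of the scan into $2k^2+2k+2$ groups of equal size $N'\asymp T$, dropping any remainder. Each group gives an independent unbiased estimate
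$$\hat\phi(\xi)=\frac1{N'}\sum_t\mathbb I(|Z_t|_\infty\le1)\,e^{i\xi\cdot Z_t}.$$
The three steps below use different groups.

1. From one group, find the $T$ points of $\{\xi\in\Xi:|\xi|_\infty\le R\}$ with the largest $|\hat\phi|$, or take all points if there are fewer. Let $\Lambda$ consist of these points and their negatives.

2. From $k+1$ groups, form
$$\hat q_j(x)=|\mathbb B|^{-1}\sum_{\xi\in\Lambda}\hat\phi_1(\xi)\cdots\hat\phi_j(\xi)\,e^{-i\xi\cdot x},\qquad j=k,k+1.$$

3. Form $k$ copies $\hat c_0,\dots,\hat c_{k-1}$ of $|\mathbb B|^{-1}\sum_{\Lambda}\hat\phi_1\cdots\hat\phi_{k+1}\,\overline{\hat\phi_{k+2}\cdots\hat\phi_{2k+1}}$, each from its own $2k+1$ groups. Clip $\hat c_0$ to $[1/B,B]$ and call the result $\check c$. Estimate $1/c$ by
$$\hat\gamma=\check c^{-1}\sum_{j=0}^{k-1}\prod_{i=1}^{j}(1-\hat c_i/\check c).$$

Let $\chi_{t,j}$ indicate that $Z_{t+1},\dots,Z_{t+j}$ all lie in $[-1,1]^d$. The weights are
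$$w_{t,\ell}=\hat\gamma\,\chi_{t,k}\,\hat q_{k+1}(L_{t+k}-L_t),\qquad w_{t,\ell+1}=\hat\gamma\,\chi_{t,k+1}\,\hat q_k(L_{t+k+1}-L_t). \tag{4}$$

**Theorem 2.** (Arbitrary artifacts). Under Assumptions 1 and 3 with $k\ge1$, the estimator (2) with weights (4) satisfies
$$|\mathbb E\hat D-D|\le C\delta_v\delta_{v'}\Big(\frac{\log R}{T}\Big)^{k/2},\qquad \|\hat D-D\|_2\le CT^{-1/2}+C\delta_v\delta_{v'}\Big(\frac{\log R}{T}\Big)^{k/2}.$$

The proof is in Section A.4. The dimension does not enter the exponent, for the following reason. A spatial frequency $\xi$ of the artifact survives a gap of $k$ steps with factor $\phi(\xi)^k$. Frequencies with $|\phi(\xi)|$ above the level $\sqrt{\log R/T}$ are visible in the motion trace. By Parseval's identity there are only $O(T)$ of them in any dimension, and the weights cancel them. The remaining frequencies have already decayed across the gap.

### 4.2 The Minimax Rate

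Our main result shows that no procedure handles the invisible frequencies better, even if it pools all scans.

**Theorem 3.** (Minimax rate). Fix $v\ne v'$ and $k\ge0$, and take the outcome $Y=D_{r+k,vv'}$. Fix a known law of $(A,M,W)$ with $\omega_{aa'}\le B$. Let $\mathcal P$ be the set of populations with this law in which every subject satisfies Assumptions 1 and 3 with $e=0$. Suppose $B$ is large enough in terms of $d,r,k$. Then for all $n\ge1$, $0\le\delta\le1$ and $(nT)^{32}\le R\le e^T$,
$$\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E|\hat\tau-\tau|\;\asymp\;n^{-1/2}+\delta^2\Big(\frac{\log R}{T}\Big)^{k/2}.$$
Up to a constant, the second term is also a lower bound for estimating $D_{r+k,vv'}$ from one scan. For the outcome $Y_{FC}$, without Assumption 2, the minimax risk is at least $\delta^2/C$.

The proof is in Section A.5. At $k=0$ we recover the second-order barrier behind the condition of Wang et al. (2026). Each further frame of gap lowers it by the factor $\sqrt{\log R/T}$.

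Suppose now that no regression is run, so $\delta=1$, and that $n$ and $R$ are polynomial in $T$. From one scan, the lag contrast cannot be estimated uniformly consistently at $k=0$. Its minimax rate is exactly $\sqrt{\log T/T}$ at $k=1$, and the parametric rate is attained for $k\ge2$. For $k\ge1$, root-$n$ estimation of $\tau$ is possible if and only if $T\gtrsim n^{1/k}\log T$.

## 5 Inter-subject Inference

We return to Fisher z connectivity. Estimate every entry of $D_\ell,\dots,D_{\bar\ell}$ by (2), and define the derived outcome $\hat Y=G(\hat D_\ell,\dots,\hat D_{\bar\ell})$.

The cross-fitted augmented inverse probability weighted estimator of Wang et al. (2026) has the form
$$\hat\psi[\hat Y]=\mathbb P_n\{\hat\omega_{aa'}(A,M,W)\,\hat Y+\hat h(A,M,W)\}.$$
Here $\hat h$ collects the augmentation terms. The number of folds is fixed, and $\hat\omega_{aa'}$ and $\hat h$ are fitted outside each subject's fold. Let $\hat\psi[Y_{FC}]$ be the same expression, with the same fitted functions, evaluated at the true outcomes.

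**Theorem 4.** (Oracle equivalence). Suppose Assumptions 1 and 2 hold and $|\hat\omega_{aa'}|\le B$. Under the conditions of Theorem 1, let $\Delta_T=\delta^2\varepsilon$, with $\varepsilon$ maximized over the lags. Under those of Theorem 2, let $\Delta_T=\delta^2(\log R/T)^{(\ell-r)/2}$. In either case,
$$\mathbb E\big|\hat\psi[\hat Y]-\hat\psi[Y_{FC}]\big|\le C\{\Delta_T+T^{-1}+(nT)^{-1/2}\}.$$

**Corollary 1.** (Inference without nuisance regression). In the second case, let $\ell\ge r+3$ and $\log R=O(\log T)$. If $\sqrt n/T\to0$, then $\hat\psi[\hat Y]=\hat\psi[Y_{FC}]+o_{\mathbb P}(n^{-1/2})$, even when $\hat f=0$. Hence, whenever the oracle estimator is asymptotically linear, so is $\hat\psi[\hat Y]$, with the same influence function.

Both statements are proved in Section A.6. Wang et al. (2026) reach the condition $\sqrt n/T\to0$ when the artifact is known or fitted at the parametric rate. Here it suffices for every bounded measurable artifact.

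## 6 Discussion

We have shown that a motion artifact can be removed from connectivity without being estimated. In general, a model of the motion can stand in for a model of its effect. For a drifting head the motion trace alone suffices, and Theorem 3 gives the exact cost at each lag.

The results have several limitations. First, the signal must be independent of the motion within each subject. This excludes regressors that contain neural activity, such as the global signal. We also treat $M$ as a trait that generates the scan. If it is computed from motion data, it should come from a separate run.

Second, the random walk is an idealization, and other motion processes need a forecast model. The lower bound concerns the class in Assumption 3, so smoother step densities may allow a smaller bias.

Third, the constants grow with the dimension and the gap, and $G$ becomes less well conditioned at long lags. Frequency selection scans $O(R^d)$ points, and our sample splitting was chosen for ease of proof. We have not studied performance in simulations or on imaging data. A practical version would probably combine a flexible regression with a simple motion forecast, since Theorem 1 multiplies their errors.

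## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Benjamini, Y. and Yu, B. (2013). The shuffle estimator for explainable variance in fMRI experiments. *Ann. Appl. Stat.* 7, 2007–2033.

Chesneau, C., Comte, F. and Navarro, F. (2013). Fast nonparametric estimation for convolutions of densities. *Canad. J. Statist.* 41, 617–636.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Du, J.-H., Zeng, Z., Kennedy, E. H., Wasserman, L. and Roeder, K. (2025). Causal inference for genomic data with multiple heterogeneous outcomes. *J. Amer. Statist. Assoc.* 120, 2484–2497.

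Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* 89, 517–525.

Gilson, M., Moreno-Bote, R., Ponce-Alvarez, A., Ritter, P. and Deco, G. (2016). Estimation of directed effective connectivity from fMRI functional connectivity hints at asymmetries of cortical connectome. *PLoS Comput. Biol.* 12, e1004762.

Hall, P. and Van Keilegom, I. (2003). Using difference-based methods for inference in nonparametric regression with time series errors. *J. R. Stat. Soc. B* 65, 443–456.

Ho, B. L. and Kalman, R. E. (1966). Effective construction of linear state-variable models from input/output functions. *Regelungstechnik* 14, 545–548.

Karlsen, H. A., Myklebust, T. and Tjøstheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. *Ann. Statist.* 35, 252–299.

Li, L. and Greene, T. (2013). A weighting analogue to pair matching in propensity score analysis. *Int. J. Biostat.* 9, 215–234.

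Qiu, Y., Sun, J. and Zhou, X.-H. (2023). Unveiling the unobservable: causal inference on multiple derived outcomes. *J. Amer. Statist. Assoc.*

Ran, J., Shultz, S., Risk, B. B. and Benkeser, D. (2024). Nonparametric motion control in functional connectivity studies in children with autism spectrum disorder. arXiv:2406.13111.

Robins, J. M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

Song, H., Eloyan, A. and Lee, Y. (2026). Causal inference for unobservable multivariate outcomes, with applications to brain effective connectivity. arXiv:2604.00390.

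Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. *Ann. Statist.* 40, 1816–1845.

Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors. *Scand. J. Stat.* 44, 346–368.

Wang, Z., Nabi, R. and Risk, B. B. (2026). Causal inference for preprocessed outcomes with an application to functional connectivity. arXiv:2602.02240.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 163–179.

# Web Supplement

## A Derivations and Proofs

Symbols introduced within a proof are local to it. Sections A.2–A.4 condition on $U$.

### A.1 Identification from lag contrasts

**Proof of Lemma 1.** Let $\mathcal O$ stack $\mathsf C,\mathsf C\Phi,\dots,\mathsf C\Phi^{d_0-1}$ vertically, and let $\mathcal C=(\mathsf K,\Phi\mathsf K,\dots,\Phi^{d_0-1}\mathsf K)$. Both have rank $d_0$. The block Hankel matrices satisfy
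$$\mathcal H_j:=(D_{j+i+i'})_{0\le i,i'<d_0}=\mathcal O\,\Phi^j(I-\Phi)\,\mathcal C.$$
At any attainable value of $(D_\ell,\dots,D_{\bar\ell})$, choose matrices $P,Q$ such that $P\mathcal H_\ell Q$ is invertible of order $d_0$. For every triple at which this matrix is invertible,
$$\Psi:=(P\mathcal H_{\ell+1}Q)(P\mathcal H_\ell Q)^{-1}=(P\mathcal O)\Phi(P\mathcal O)^{-1},$$
and therefore
$$\mathcal O\mathcal C=\mathcal H_\ell Q\,(P\mathcal H_\ell Q)^{-1}\{\Psi^\ell(I-\Psi)\}^{-1}P\mathcal H_\ell.$$
The leading block of $\mathcal O\mathcal C$ is $\Gamma(0)$. Thus $Y_{FC}$ agrees with a smooth function near each attainable point. The attainable set is compact, so a partition of unity gives a smooth, compactly supported $G$. ∎

### A.2 Separating the signal from the artifact

Let $F_{t,j}=u_v(H_{t+j})u_{v'}(H_t)$, and let $\bar F_j$ be its mean over $I_1$. For $t\in I_2$ put
$$\eta_t=\bar F_\ell-\bar F_{\ell+1}+w_{t,\ell}(F_{t,\ell}-\bar F_\ell)-w_{t,\ell+1}(F_{t,\ell+1}-\bar F_{\ell+1}).$$
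Note that $\bar F_\ell$ and $\bar F_{\ell+1}$ are functions of $H_1,\dots,H_t$ for every $t\in I_2$.

**Lemma 2.** Let $(\mathcal F_t)$ be a filtration generated by functions of the motion trace, to which $H$ is adapted. Suppose that $w_{t,j}$ is $\mathcal F_{t+\ell+1}$-measurable and that $\mathbb Ew_{t,j}^2\le C$. Under Assumption 1, with $m_t=\mathbb E(\eta_t\mid\mathcal F_t)$,
$$|\mathbb E\hat D-D|\le\max_{t\in I_2}|\mathbb Em_t|,\qquad\|\hat D-D\|_2\le CT^{-1/2}+\max_{t\in I_2}\|m_t\|_2.$$

*Proof.* Write $\hat\Gamma_j=\sum_t\alpha_{t,j}P_{t,j}$. The coefficients equal $w_{t,j}/N$ on $I_2$ and $(1-\bar w_j)/N$ on $I_1$, where $\bar w_j$ is the mean weight. They are functions of $H$, they sum to one, and $\mathbb E\sum_t\alpha_{t,j}^2\le C/T$. With $\zeta_{t,j}=P_{t,j}-\Gamma_{vv'}(j)-F_{t,j}$,
$$\hat D-D=\sum_t\alpha_{t,\ell}\zeta_{t,\ell}-\sum_t\alpha_{t,\ell+1}\zeta_{t,\ell+1}+\frac1N\sum_{t\in I_2}\eta_t. \tag{5}$$
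The variable $\zeta_{t,j}$ is the sum of five terms:
$$S_{t+j,v}S_{t,v'}-\Gamma_{vv'}(j),\qquad u_v(H_{t+j})S_{t,v'},\qquad S_{t+j,v}u_{v'}(H_t),$$
$$e_{t+j,v}\tilde X_{t,v'},\qquad\{S_{t+j,v}+u_v(H_{t+j})\}e_{t,v'}.$$
Each is centered given $H$. By Assumption 1(ii), the first three have conditional covariance matrices in $t$ with bounded absolute row sums. The last two have bounded conditional variances and are each uncorrelated over $t$, because in a product of two such terms the latest noise variable appears only once. Hence the first two sums in (5) have mean zero and second moment at most $C/T$.

Finally, the variables $\eta_t-m_t$ are centered, have bounded variances, and are uncorrelated at distances of $\ell+1$ or more. Their average has second moment at most $C/T$. ∎

### A.3 Intra-subject multiple robustness

**Proof of Theorem 1.** Take $\mathcal F_t=\sigma(H_1,\dots,H_t)$. The weights lie in $[0,B]$. Regard $w_{t,j}$ as a function of the value $h$ of $H_{t+j}$. Then $w_{t,j}\hat\pi_{t,j}=\underline\pi_t/\int\underline\pi_t$ is the same probability density for both values of $j$, so
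$$\bar F_j+\int w_{t,j}(h)\{u_v(h)u_{v'}(H_t)-\bar F_j\}\,\hat\pi_{t,j}(h)\,dh$$
does not depend on $j$. The variable $m_t$ is the difference of these two expressions after $\hat\pi_{t,j}$ is replaced by $\pi_{t,j}$. Therefore
$$|m_t|\le2B\delta_v\delta_{v'}\sum_{j=\ell}^{\ell+1}\int|\hat\pi_{t,j}-\pi_{t,j}|.$$
Lemma 2 gives both bounds. ∎

### A.4 Estimation under head drift

We use Fourier series on $\mathbb B$. For $j\le k+1$ the function $q_j$ is supported in $\mathbb B$, is bounded by $B$, and has Fourier transform $\phi^j$. Parseval's identity and the construction of $\Lambda$ give
$$|\mathbb B|^{-1}\sum_{\xi\in\Xi}|\phi(\xi)|^2=\int q^2\le B,\qquad|\Lambda|\le2T. \tag{6}$$
Let $q_j^\Lambda$ be the orthogonal projection of $q_j$ onto the frequencies in $\Lambda$, and put
$$c^\Lambda=\int q_{k+1}^\Lambda q_k=\int q_k^\Lambda q_{k+1},\qquad\lambda=\sup_{\xi\in\Xi\setminus\Lambda}|\phi(\xi)|.$$
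By (6) and $|\phi|\le1$, we have $c\le B$, $|c^\Lambda|\le B$ and $|c-c^\Lambda|\le B\lambda$.

**Lemma 3.** The following bounds hold, (a) and (b) conditionally on $\Lambda$.

(a) For $j\in\{k,k+1\}$, $\mathbb E\hat q_j=q_j^\Lambda$ and $\mathbb E\int_{\mathbb B}\hat q_j^2\le C$. For every fixed $h\in L^2(\mathbb B)$, $\operatorname{Var}\int_{\mathbb B} h\hat q_j\le CT^{-1}\int_{\mathbb B} h^2$.

(b) $\mathbb E\hat c_i=c^\Lambda$ and $\|\hat c_i-c^\Lambda\|_{2k}\le CT^{-1/2}$.

(c) $\|\lambda\|_{2k}\le C\sqrt{\log R/T}$.

*Proof.* (a) The mean follows from the independence of the groups. Let $s(\xi)=\mathbb E|\hat\phi(\xi)|^2$. Then $s\le1$ and $0\le s-|\phi|^2\le1/N'$, so $\sum_\Lambda s\le C$ by (6). Hence $\mathbb E\int\hat q_j^2=|\mathbb B|^{-1}\sum_\Lambda s^j\le C$. For $j\ge2$,
$$\mathbb E\int_{\mathbb B}(\hat q_j-q_j^\Lambda)^2=|\mathbb B|^{-1}\sum_\Lambda(s^j-|\phi|^{2j})\le\frac{j}{N'}\sum_\Lambda s^{j-1}\le\frac CT,$$
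and the Cauchy–Schwarz inequality gives the variance bound. For $j=1$, the integral $\int h\hat q_1$ is an average of $N'$ independent copies of $\mathbb I(|Z|_\infty\le1)h^\Lambda(Z)$. The second moment of this variable is at most $B\int h^2$.

(b) The mean again follows from independence. Telescope the difference between the product of the $2k+1$ estimates and its mean. Each resulting term has one centered factor, of $L^{2k}$ norm at most $CT^{-1/2}$. It has $2k\ge2$ other independent factors, each of norm at most $\min(1,|\phi|+CT^{-1/2})$. By Minkowski's inequality and (6),
$$\|\hat c_i-c^\Lambda\|_{2k}\le CT^{-1/2}\sum_\Lambda(|\phi|^2+T^{-1})\le CT^{-1/2}.$$

(c) Let $\rho$ be the maximum of $|\hat\phi-\phi|$ over the at most $CR^d$ frequencies searched in step 1. Hoeffding's inequality and a union bound give $\|\rho\|_{2k}\le C\sqrt{\log R/T}$.

Suppose a searched frequency $\xi$ is not selected. By (6), one of the $T$ leading frequencies, say $\xi'$, has $|\phi(\xi')|\le CT^{-1/2}$. Since $|\hat\phi(\xi)|\le|\hat\phi(\xi')|$, we get $|\phi(\xi)|\le2\rho+CT^{-1/2}$. Frequencies that were not searched are covered by Assumption 3(iii). ∎

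**Proof of Theorem 2.** *Step 1: the normalizer.* Given $(\Lambda,\check c)$, the variable $\hat\gamma$ is a multilinear polynomial with bounded coefficients in the independent variables $\hat c_1,\dots,\hat c_{k-1}$. By Lemma 3(b), its conditional variance is at most $C/T$ and its conditional mean $\bar\gamma$ is bounded. Summing the geometric series gives
$$1-\bar\gamma c^\Lambda=(1-c^\Lambda/\check c)^k.$$
Because $c\in[1/B,B]$, clipping gives $|\check c-c^\Lambda|\le|\hat c_0-c^\Lambda|+2B\lambda$. Lemma 3 then yields
$$\|1-\bar\gamma c^\Lambda\|_2\le C(\log R/T)^{k/2}. \tag{7}$$

*Step 2: the conditional mean.* Let $\mathcal F_t$ be generated by the path up to time $t$ and the last $N$ steps. Since $2N+2\ell+1\le T-N$, the steps $Z_{t+1},\dots,Z_{t+\ell+1}$ are independent of $\mathcal F_t$ for $t\in I_2$. Given $(\Lambda,\check c)$, the variable $\hat\gamma$ is independent of $(\hat q_k,\hat q_{k+1})$. Lemma 3(a) and $q_j\le B$ therefore give $\mathbb Ew_{t,j}^2\le C$, and Lemma 2 applies.

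Define
$$\bar u(y)=\mathbb E\,u_v(y+Z_1+\dots+Z_r,\ \dots,\ y+Z_1,\ y),$$
so that $|\bar u|\le\delta_v$. Put $h_j(x)=u_{v'}(H_t)\bar u(L_t+x)-\bar F_j$. The weights do not involve the $r$ steps inside the later motion window. Integrating those out first gives
$$m_t=\bar F_\ell-\bar F_{\ell+1}+\hat\gamma J,\qquad J=\int h_\ell\,q_k\,\hat q_{k+1}-\int h_{\ell+1}\,q_{k+1}\,\hat q_k.$$

Let $\mathcal G$ be generated by $\Lambda$, $\check c$ and the path up to time $t$. Given $\mathcal G$, the factors $\hat\gamma$ and $J$ are independent. Both have bounded means and variances at most $C/T$, by Step 1 and Lemma 3(a). With $\bar m_t=\mathbb E(m_t\mid\mathcal G)$, we thus have $\|m_t-\bar m_t\|_2\le CT^{-1/2}$ and
$$\bar m_t=(1-\bar\gamma c^\Lambda)(\bar F_\ell-\bar F_{\ell+1})+\bar\gamma\,u_{v'}(H_t)\int\bar u(L_t+x)\mu(x)\,dx, \tag{8}$$
where
$$\mu=q_kq_{k+1}^\Lambda-q_{k+1}q_k^\Lambda=(q_k-q_k^\Lambda)q_{k+1}-(q_{k+1}-q_{k+1}^\Lambda)q_k.$$

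*Step 3: the remaining imbalance.* For every $\xi\in\Xi$, the convolution formula, (6) and the Cauchy–Schwarz inequality give
$$\Big|\int\mu(x)e^{i\xi\cdot x}dx\Big|\le\frac1{|\mathbb B|}\sum_{\xi'\in\Xi\setminus\Lambda}\Big\{|\phi(\xi')|^k|\phi(\xi-\xi')|^{k+1}+|\phi(\xi')|^{k+1}|\phi(\xi-\xi')|^k\Big\}\le2B\lambda^k.$$
The function $\mu$ is supported in $[-k-1,k+1]^d$. Fix $y\in\mathbb R^d$, restrict $\bar u(y+\cdot)$ to $\mathbb B$, and extend it periodically. For $z\in[-1,1]^d$ this does not change $\int\bar u(y+z+x)\mu(x)\,dx$. Parseval's identity therefore gives
$$\int_{[-1,1]^d}\Big\{\int\bar u(y+z+x)\mu(x)\,dx\Big\}^2dz\le(2B\lambda^k)^2\,|\mathbb B|\,\delta_v^2.$$

Given $\Lambda$ and $L_{t-1}$, the position $L_t$ has density $p(\cdot-L_{t-1})$. Tile $\mathbb R^d$ by translates of $[-1,1]^d$. By Assumption 3(i), the suprema of this density over the tiles have sum at most $C$. Summing the last display over the tiles shows that the second term of (8) has $L^2$ norm at most $C\delta_v\delta_{v'}\|\lambda^k\|_2$.

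Together with (7) and Lemma 3(c), this gives $\|\bar m_t\|_2\le C\delta_v\delta_{v'}(\log R/T)^{k/2}$. Since $\mathbb Em_t=\mathbb E\bar m_t$, Lemma 2 completes the proof. ∎

### A.5 The minimax rate

We construct a scalar process that is neural signal under one law and artifact under another. Let $\mathbb T=\mathbb R/\mathbb Z$, let $m\ge32$ and $K\ge1$ be integers, and put $\epsilon=m^{-1/2}$. For $\theta\in\mathbb T^m$ define
$$\sigma(\theta)=\sin\Big(\epsilon\sum_{i=1}^m\cos2\pi\theta_i\Big),\qquad g(\theta)=1+\tfrac12\sigma(\theta).$$
Adding $1/2$ to every coordinate changes the sign of $\sigma$. Hence $g$ is a probability density on $\mathbb T^m$. For the same reason, $z\mapsto g(\xi z)$ is a probability density on $[0,1)$ whenever $\xi\in\mathbb Z^m$ has odd entries.

Let $\zeta_t$ be independent variables with the standard logistic density $\nu$, and let $L_0$ be uniform on $[0,1)$. Consider two laws of $(L_0,\dots,L_T,X^0_1,\dots,X^0_T)$.

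- Under $Q_0$, the steps are uniform on $[0,1)$ and $X_t^0=\zeta_t+\delta\sigma(\Theta_t)$. Here $\Theta$ is an independent stationary random walk on $\mathbb T^m$ with step density $g$. All of $X^0$ is signal.
- Under $Q_1$, the entries of $\xi$ are drawn independently and uniformly from $\{1,3,\dots,2K-1\}$. The steps have density $g(\xi z)$ on $[0,1)$, and $X_t^0=\zeta_t+\delta\sigma(\xi L_t)$. The signal is $\zeta_t$, and the second term is artifact.

**Lemma 4.** For absolute constants $C$ and $C_0$,
$$\operatorname{TV}(Q_0,Q_1)\le Cm\sqrt T\,e^{C_0T/m}K^{-1/4}.$$

*Proof.* *Step 1: changing one frequency at a time.* The path $(L_t)$ is determined by $x_t=L_t\bmod1$. For $0\le j\le m$, consider a Markov chain with state $y=(x,\theta_{j+1},\dots,\theta_m,o)$, where $o$ is the response. Attach to $y$ the phases
$$\Theta(y)=(\xi_1x,\dots,\xi_jx,\theta_{j+1},\dots,\theta_m).$$
The circle coordinates start uniformly, and the transition density is
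$$g\{\Theta(y')-\Theta(y)\}\;\nu\{o'-\delta\sigma(\Theta(y'))\}.$$
It integrates to one by the sign symmetry above. Let $P_j$ be the law of $(x_t,o_t)_t$, averaged over the frequencies. Then $P_0=Q_0$ and $P_m=Q_1$.

To compare $P_j$ with $P_{j-1}$, we fix $\xi_1,\dots,\xi_{j-1}$ and reveal the paths of $\theta_{j+1},\dots,\theta_m$. This can only increase the distance on average. Write $\kappa(y,\alpha;y',\alpha')$ for the transition density above with the $j$th phases set to $\alpha$ and $\alpha'$. Let $\kappa_*(y;y')$ be the same expression with the $j$th cosine deleted from both occurrences of $\sigma$. By the same symmetry it is a transition density. In the rest of this proof, $(y_t)$ follows $\kappa_*$.

Put $\varrho=\kappa/\kappa_*$. We have $g\ge1/2$, and all derivatives of $\log\nu$ of positive order are bounded. Hence $|\varrho-1|\le C\epsilon$, and the derivatives of $\varrho$ in $(\alpha,\alpha')$ up to order five are bounded by $C$.

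For a phase sequence $(\alpha_t)$, write $\varrho_t=\varrho(y_{t-1},\alpha_{t-1};y_t,\alpha_t)$. Call a phase *free* if it is an independent uniform variable, and *tied* if $\alpha_t=\xi x_t$. Here $\xi$ now denotes a single uniform draw from $\{1,3,\dots,2K-1\}$, independent of $(y_t)$. The two laws being compared have likelihood ratios $\mathcal L_0$ and $\mathcal L_1$. These are the conditional means of $\prod_{t=1}^T\varrho_t$ given $(y_t)$, with all phases free and all phases tied, respectively.

*Step 2: changing one time point at a time.* Fix $s\in\{-1,\dots,T\}$. Let $\alpha_t$ be tied for $t\le s$ and free for $t>s$. Take a second sequence $\tilde\alpha_t$, with factors $\tilde\varrho_t$, in one of two ways. In case (a) it is built in the same way from an independent frequency $\tilde\xi$. In case (b) it is free at all times.

Put $\mathcal I_s=\mathbb E\prod_{t=1}^T\varrho_t\tilde\varrho_t$. Then $\mathcal I_{-1}=\mathbb E\mathcal L_0^2$. Also $\mathcal I_T=\mathbb E\mathcal L_1^2$ in case (a), and $\mathcal I_T=\mathbb E\mathcal L_1\mathcal L_0$ in case (b).

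Given the past and the frequencies, each of $\varrho_t$ and $\tilde\varrho_t$ has mean one. This is because $\kappa$ integrates to one both when the new phase is free and when both phases are tied. Since $|\varrho-1|\le C\epsilon$, the first two conditional moments of $\varrho_t\tilde\varrho_t$ are at most $1+C_0/m$. Put $\mathcal E=e^{C_0T/m}$. For $s\ge0$, the product $\Pi=\prod_{t<s}\varrho_t\tilde\varrho_t$ therefore has $\|\Pi\|_2\le\mathcal E$. Likewise
$$\beta_s(y,\alpha,\tilde\alpha)=\mathbb E\Big(\prod_{t>s}\varrho_t\tilde\varrho_t\;\Big|\;y_s=y,\ \alpha_s=\alpha,\ \tilde\alpha_s=\tilde\alpha\Big)\le\mathcal E.$$
All later phases are free, so $\beta_s$ does not depend on $(\xi,\tilde\xi)$. Its arguments $(\alpha,\tilde\alpha)$ enter only through the factors at time $s+1$. Its derivatives in these arguments up to order five are thus at most $C\mathcal E$.

For $s\ge1$ define
$$\Psi(y_-,x;\alpha_-,\tilde\alpha_-,\alpha,\tilde\alpha)=\int\kappa_*(y_-;y)\,\varrho(y_-,\alpha_-;y,\alpha)\,\varrho(y_-,\tilde\alpha_-;y,\tilde\alpha)\,\beta_s(y,\alpha,\tilde\alpha),$$
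where the integral runs over all coordinates of $y$ except $x$. For $s=0$, let $\Psi$ be the integral of $\beta_0$ over $\theta_{j+1},\dots,\theta_m$. The derivatives of $\Psi$ in its four phases up to order five are at most $C\mathcal E$. Its Fourier coefficients in those phases therefore satisfy
$$\sum_{\mathbf a\in\mathbb Z^4}\sup_{y_-,x}|\Psi_{\mathbf a}(y_-,x)|\le C\mathcal E.$$

The quantities $\mathcal I_s$ and $\mathcal I_{s-1}$ differ only in whether the phases at time $s$ are tied or integrated out. Terms with $a_3=a_4=0$ cancel. In both cases (a) and (b), it follows that
$$|\mathcal I_s-\mathcal I_{s-1}|\le\mathbb E\Big[\Pi\sum_{\mathbf a:\,(a_3,a_4)\ne0}\Big|\int_0^1\Psi_{\mathbf a}(y_{s-1},x)\,e^{2\pi i(a_3\xi+a_4\tilde\xi)x}\,dx\Big|\Big].$$
The integer $a_3\xi+a_4\tilde\xi$ is independent of $y_{s-1}$ and takes each value with probability at most $1/K$. By Parseval's identity in $x$, the inner integral has $L^2$ norm at most $K^{-1/2}\sup|\Psi_{\mathbf a}|$. The Cauchy–Schwarz inequality now gives $|\mathcal I_s-\mathcal I_{s-1}|\le C\mathcal E^2K^{-1/2}$.

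Summing over $s$ in both cases yields $\mathbb E(\mathcal L_1-\mathcal L_0)^2\le CT\mathcal E^2K^{-1/2}$. Hence $\operatorname{TV}(P_j,P_{j-1})\le C\sqrt T\,\mathcal EK^{-1/4}$, and summing over $j$ proves the lemma. ∎

**Proof of Theorem 3.** *Upper bound.* Take $\hat\tau=\mathbb P_n\{(\omega_{10}-\omega_{00})\hat D\}$. For $k\ge1$, Theorem 2 bounds its bias and shows that its variance is at most $C/n$. For $k=0$, use $\hat D=\bar P_\ell-\bar P_{\ell+1}$, which has bias at most $2\delta^2$ and a bounded second moment.

*The two scans.* Apply the construction above over $T+r$ frames, relabeled to start at time $1-r$, with
$$K=\lceil\sqrt R\rceil,\qquad m=\max\{32,\lceil16C_0(T+r)/\log R\rceil\}.$$
Since $\log R\le T$, we have $m\le CT/\log R$. Lemma 4 gives
$$\operatorname{TV}(Q_0,Q_1)\le CT^{3/2}R^{-1/16}\le Cn^{-2}T^{-1/2}\le\frac1{2n}. \tag{9}$$

Set $\hat f=0$, $X_{t,v}=X^0_{t-r}$ and $X_{t,v'}=X^0_t$. Set the other regions to zero. Then add independent standard Gaussian white noise to the signal of every region. If $d>1$, let the other coordinates of the walk have independent steps, uniform on $[0,1)$. None of this increases the total variation distance. Under $Q_1$ the vector $\xi$ is part of $U$, and both artifacts are functions of $H_t$ bounded by $\delta$.

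Assumption 1 holds under both laws for large $B$. Under $Q_0$ this follows from $g\ge1/2$: the transition operator of $\Theta$ has norm at most $1/2$ on centered functions in $L^2$. All the covariances involved therefore decay geometrically, uniformly in $m$.

The step densities lie between $1/2$ and $3/2$ on $[0,1)^d$, which gives Assumption 3(i) and (ii). The density of each coordinate has variation at most $10K\sqrt m$. So for $|\xi'|_\infty>R$ we have $|\phi(\xi')|\le10K\sqrt m/R\le T^{-1/2}$, which is (iii).

*Separation.* By the Jacobi–Anger expansion, $\sigma$ has the real Fourier coefficients
$$b_{\mathbf a}=\sin(\pi|\mathbf a|_1/2)\prod_{i=1}^mJ_{|a_i|}(\epsilon),\qquad\mathbf a\in\mathbb Z^m.$$
The Bessel functions satisfy $|J_j(\epsilon)|\le(\epsilon/2)^j$, $J_0(\epsilon)\ge1-\epsilon^2/4$ and $J_1(\epsilon)\ge7\epsilon/16$. Thus the $2m$ coefficients with $|\mathbf a|_1=1$ lie in $[\epsilon/4,\epsilon/2]$. All others have absolute value at most $\epsilon^3/8$, and $\sum b_{\mathbf a}^2\le1$.

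The autocovariance of $\sigma(\Theta_t)$ at lag $j$ is $\sum b_{\mathbf a}^2(b_{\mathbf a}/2)^j$. Region $v$ is delayed by $r$ frames, so the values of $D_{r+k,vv'}$ under $Q_0$ and $Q_1$ differ by
$$\delta^2\sum_{\mathbf a}b_{\mathbf a}^2(b_{\mathbf a}/2)^k(1-b_{\mathbf a}/2).$$
The terms with $|\mathbf a|_1=1$ contribute at least $\frac3{32}(\epsilon/8)^k$ to the sum. The other terms are nonnegative if $k=0$. If $k\ge1$, their total absolute value is at most $2(\epsilon^3/16)^k\le\frac1{32}(\epsilon/8)^k$. The difference is therefore at least
$$\tfrac1{16}\delta^2(\epsilon/8)^k\ge C^{-1}\delta^2(\log R/T)^{k/2}. \tag{10}$$
The value of the lag contrast under $Q_1$ does not depend on $\xi$. Le Cam's two-hypothesis bound, with (9) and (10), proves the claim for one scan.

*Populations.* Let all controls follow $Q_0$. Let the treated follow $Q_0$ in one population and $Q_1$ in the other, with $\xi$ drawn afresh for each subject. Since $\mathbb E\omega_{10}=\mathbb E\omega_{00}=1$, the two values of $\tau$ differ by at least (10). By (9), the laws of the two samples are within $1/2$ in total variation. This gives the second term of the lower bound.

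For the first term, take $f=0$ and uniform steps, and let $S_{t,v}=\pm S_{t-\ell,v'}$ with $S_{\cdot,v'}$ standard Gaussian white noise and $\ell=r+k$. Then $Y=\pm1$. Keep the law of the controls fixed. Among the treated, give the positive sign probability $1/2$ in one population and $1/2+n^{-1/2}/4$ in the other. The effects differ by $n^{-1/2}/2$, and the Kullback–Leibler divergence between the samples is at most $1/4$. Hence the risk is at least $n^{-1/2}/C$.

For $Y_{FC}$, use $Q_0$ and $Q_1$ without the delay. The correlation of the two regions is $s/(s+1)$, where $s$ is the variance of the signal part of $X^0$. Both values of $s$ lie in $[\pi^2/3,\pi^2/3+1]$, and they differ by $\delta^2\sum b_{\mathbf a}^2\ge\delta^2/8$. The same argument gives the lower bound $\delta^2/C$. ∎

### A.6 Inter-subject inference

**Proof of Theorem 4 and Corollary 1.** Expand $G$ to second order around the true lag contrasts. Theorem 1 or Theorem 2, together with $\Delta_T\le2$, gives
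$$|\mathbb E(\hat Y-Y_{FC}\mid U)|\le C(\Delta_T+T^{-1}),\qquad\mathbb E\{(\hat Y-Y_{FC})^2\mid U\}\le C(\Delta_T^2+T^{-1}).$$
The two estimators differ by $\mathbb P_n\{\hat\omega_{aa'}(\hat Y-Y_{FC})\}$. Condition on the data outside one fold. Within that fold the summands are independent, and each weight is a bounded function of the subject's $U$. The contribution of the fold thus has mean at most $C(\Delta_T+T^{-1})$ in absolute value, and variance at most $C(\Delta_T^2+T^{-1})/n$. Summing over the folds proves the theorem.

Under the conditions of the corollary, $\Delta_T=O\{(\log T/T)^{3/2}\}=o(T^{-1})$. The bound is then $o(n^{-1/2})$ whenever $\sqrt n/T\to0$. ∎
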